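\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\setenumerate{label=\textup{(\alph*)},nosep,leftmargin=*}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\DeclareMathOperator{\dv}{div}

\title{Sharp Convergence Exponents of Monte Carlo Estimators for Risk-Neutral Optimal Design in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
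\noindent\textbf{Abstract.}
We study the sample average approximation (SAA) of risk-neutral optimal design problems, in which the control enters the leading coefficient of a diffusion equation on the unit cube. These problems lack the compactness behind the SAA theory for nonconvex PDE-constrained optimization. We consider two random, possibly anisotropic materials with conductivities between $1/K$ and $K$, bounded loads, and Lipschitz integral costs of the state. The materials are assumed to have an algebraic $L^1$-modulus of continuity in the mean, as media of bounded variation do. The designs are arbitrary measurable functions. In two dimensions, we prove that the SAA objective function with $N$ samples converges uniformly at the rate $N^{-\gamma}$ for every $\gamma<\min\{1/2,1/K\}$, and that no sample-based method has a worst-case exponent larger than $\min\{1/2,1/K\}$. Thus the Monte Carlo exponent $1/2$ is the correct one for this class if and only if the contrast $K^2$ is at most four. In each higher dimension, the optimal exponent is of order $1/K$.

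\medskip
\noindent\textbf{AMS subject classifications.} 65C05, 90C15, 35R60, 49M41, 62C20, 74P05
}

\section{Introduction}

Optimal design asks how materials should be arranged in a body so that it conducts heat or carries loads as well as possible \cite{Allaire}. When the materials are uncertain, one may minimize the expected cost and replace the expectation by an average over $N$ independent samples. This is the sample average approximation (SAA) method \cite{SDR}. Each sample adds a partial differential equation (PDE) to the problem, so it matters how large $N$ has to be. In applications, $N$ is chosen by experiment \cite{Duswald}.

For nonconvex PDE-constrained problems, Milz \cite{Milz} proved the consistency of SAA optimal values and solutions. His key assumption is that the integrand's gradient factors through a compact operator. With a Tikhonov term, this eventually confines the SAA solutions to a deterministic compact set. Related compactness assumptions underlie later results on sample sizes \cite{MU}, risk measures \cite{MS}, problems without Tikhonov terms \cite{MW}, and almost sure constraints \cite{GM}. For strongly convex problems, the Monte Carlo rate $N^{-1/2}$ is established in \cite{MilzConvex,RS}.

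The factorization in \cite{Milz} makes the integrand weakly sequentially continuous. This property is lost when the control moves from the right-hand side into the diffusion coefficient: oscillating designs homogenize, and solutions need not exist \cite{Murat}. Relaxation by homogenization provides existence results under uncertainty \cite{AKV}, but not sample sizes. Covering a discretized design space gives sample sizes that grow at least linearly in the number of design variables.

We determine the convergence exponent in the plane without compactness, convexity, or regularization of the designs. We treat a scalar Dirichlet problem on $(0,1)^d$ with bounded loads and Lipschitz integral costs of the state. The two materials have eigenvalues in $[1/K,K]$ and an algebraic $L^1$-modulus of continuity in the mean. Their distribution is otherwise arbitrary, and they may jump across random interfaces. For $d=2$, the minimax error over this class is
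\[
 N^{-\min\{1/2,\,1/K\}+o(1)},
\]
and the SAA method attains it. If $K>2$, then no method achieves the Monte Carlo rate, even for compliance minimization with a volume constraint. In any dimension, we obtain every exponent below $1-2/p$, provided that $2<p\le4$ and Meyers' $L^p$-estimate for gradients \cite{Meyers} holds. The planar result follows from the sharp form of this estimate \cite{Astala,AIS}.

The exponent has a simple explanation. The sensitivity of the cost to the design is a product of two gradients and hence lies in $L^{p/2}$. Sample means of $L^{p/2}$-variables converge with exponent $1-2/p$. The difficulty is to show that the nonlinear dependence on the design does not lower this exponent. In place of a compact set, we use a norm that measures how many bits of information about the design are needed to predict a field at one point, for all samples at once. We show that inverting the state equation increases this norm by a factor of only $N^{o(1)}$.

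Several known ideas enter the proof. The norm combines Maurey's sampling method \cite{Pisier} with multilevel representations, as used for integral equations in \cite{Heinrich} and for fixed point iterations in \cite{MLP}. Heavy tails are treated by medians of means \cite{NY}. Our kernel estimate is an $L^p$-variant of the commutator approach to Jaffard's lemma \cite{Jaffard,GK}. We also use Neumann--Ulam path sampling, an Ewald-type splitting into near and far interactions, and summation of power series by conformal mapping. The lower bound is built on the radial example in \cite{Meyers}.

\subsection*{Outline}
Section~\ref{sec:notation} collects notation and gradient estimates. Section~\ref{sec:problem} states the problem and the results, and proves the upper bound. Section~\ref{sec:examples} gives examples, including those that prove the lower bound. Section~\ref{sec:discussion} discusses limitations.

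\section{Notation and Preliminaries}\label{sec:notation}

Let $d\ge2$, $K>1$, $D=(0,1)^d$, and $\T=(\R/2\mathbb Z)^d$. The distance on $\T$ is written $|x-z|$. We denote by $\mathcal M_K$ the set of real symmetric $d\times d$ matrices with spectrum in $[1/K,K]$, and by $q'$ the exponent conjugate to $q$. Dyadic numbers are $1,1/2,1/4,\dots$, and $\Pi_h$ averages a function over the dyadic cubes of side $h$. We identify integral operators with their kernels. The orthogonal projection $\Gamma=\nabla\Delta^{-1}\dv$ of $L^2(\T)^d$ onto the gradients is bounded on $L^q$ for $1<q<\infty$.

We call $p>2$ \emph{admissible} if there is a constant $C$ such that
\begin{equation}\label{eq:meyers}
 \|\nabla v\|_{L^p}\le C\|G\|_{L^p}
\end{equation}
whenever $a:\T\to\mathcal M_K$ is measurable, $G\in L^p(\T)^d$, and $v\in H^1(\T)$ solves $\dv(a\nabla v)=\dv G$. By duality and interpolation, the estimate then holds for all exponents in $[p',p]$. We define
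\[
 \gamma_*(d,K)=\sup\{\,1-2/p:\ p\in(2,4]\text{ is admissible}\,\}.
\]
The next lemma restates known results.

\begin{lemma}\label{lem:meyers}
\begin{enumerate}
\item We have $\gamma_*(2,K)\ge\min\{1/2,1/K\}$.
\item There are $c_d>0$ and $K_d>1$ such that $\gamma_*(d,K)\ge\min\{1/2,c_d/K\}$, and $\gamma_*(d,K)=1/2$ if $K\le K_d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $2<p<2K/(K-1)$. On $\R^2$, the estimate \eqref{eq:meyers} holds for compactly supported $v$ and $G$, with $C=C(K,p)$. This is the divergence form of the invertibility of Beltrami operators \cite{AIS}; see \cite[Chaps.~14 and~16]{AIM}. For periodic $v$ with mean zero and a smooth cutoff function $\chi$,
\[
 \dv(a\nabla(\chi v))=\dv(\chi G+va\nabla\chi)+\nabla\chi\cdot(a\nabla v-G).
\]
The last term lies in $L^2$ and has integral zero. It is therefore the divergence of a compactly supported field with controlled $H^1$-norm. The energy estimate and the embedding $H^1\subset L^p$ give \eqref{eq:meyers}.

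(b) Put $R=2\Gamma-I$, $\mu=(a-I)(a+I)^{-1}$, and $Z=(I+a)\nabla v-G$. The operator $R$ fixes $\nabla v$ and changes the sign of $a\nabla v-G$. Hence $Z=R(G-\mu G-\mu Z)$. We have $|\mu|\le(K-1)/(K+1)\le e^{-2/K}$. Since $R$ is an isometry of $L^2$, interpolation gives $\|R\|_{L^p\to L^p}\le e^{C_d(1-2/p)}$ for $2\le p\le4$. By a Neumann series, $p$ is admissible if $e^{C_d(1-2/p)}(K-1)/(K+1)<1$.
\end{proof}

\section{Risk-neutral optimal design problem}\label{sec:problem}

Let $U$ be the set of measurable functions $u:D\to[0,1]$. Let $\xi,\xi^1,\xi^2,\dots$ be independent, identically distributed random elements of a measurable space $\Xi$. The state $y=y(u,\xi)\in H_0^1(D)$ solves
\begin{equation}\label{eq:state}
 -\dv(\kappa\nabla y)=f(\cdot,\xi),\qquad
 \kappa=(1-u)\kappa_0(\cdot,\xi)+u\kappa_1(\cdot,\xi).
\end{equation}
We define
\[
 J(u,\xi)=\int_D\phi(x,y(u,\xi)(x),\xi)\,dx,\quad
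 F(u)=\E[J(u,\xi)],\quad
 \hat F_N(u)=\frac1N\sum_{i=1}^NJ(u,\xi^i).
\]
For any $\psi:U\to[0,\infty]$ that is not identically infinite, the risk-neutral problem and its SAA problem are
\begin{equation}\label{eq:problems}
 \vartheta^*=\inf_{u\in U}\,F(u)+\psi(u)
 \qquad\text{and}\qquad
 \hat\vartheta_N^*=\inf_{u\in U}\,\hat F_N(u)+\psi(u).
\end{equation}

\begin{assumption}\label{ass}
\begin{enumerate}
\item The maps $\kappa_0,\kappa_1:D\times\Xi\to\mathcal M_K$ and $f:D\times\Xi\to[-1,1]$ are measurable.
\item The function $\phi:D\times\R\times\Xi\to\R$ is measurable, $1$-Lipschitz in its second argument, and $|\phi(x,0,\xi)|\le1$.
\item There are $\sigma\in(0,1]$ and $V\ge1$ such that
$\E\|\kappa_l(\cdot,\xi)-\Pi_h\kappa_l(\cdot,\xi)\|_{L^1(D)}\le Vh^\sigma$
for $l\in\{0,1\}$ and all dyadic $h$.
\end{enumerate}
\end{assumption}

By the energy estimate, $|J|$ is bounded by a constant depending only on $d$ and $K$. Moreover, $J$ is measurable in $\xi$ and continuous in $u$ for the separable $L^1$-topology on $U$. Hence
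\[
 \Delta_N=\sup_{u\in U}|\hat F_N(u)-F(u)|
\]
is a random variable.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold and let $0<\gamma<\gamma_*(d,K)$. There is a constant $C=C(d,K,\sigma,\gamma)$ such that for all $N\in\mathbb N$,
\begin{equation}\label{eq:upper}
 \E[\Delta_N]\le r_N:=C\exp\big(C(\log\log(16V))^2\big)\,N^{-\gamma}.
\end{equation}
If $d=2$, this applies to every positive $\gamma<\min\{1/2,1/K\}$.
\end{theorem}

We have $|\hat\vartheta_N^*-\vartheta^*|\le\Delta_N$, and each $\delta$-optimal SAA design is $(2\Delta_N+\delta)$-optimal for the risk-neutral problem. McDiarmid's inequality gives $\Delta_N\le r_N+C\sqrt{t/N}$ with probability at least $1-e^{-t}$. In particular, $\Delta_N=O(N^{-\gamma})$ with probability one.

For the converse, we use the volume constraint $\Uad=\{u\in U:\int_Du\,dx\le2^{-d-9}\}$ and let $\psi$ be its indicator function. An estimator $\hat u_N$ is a measurable, possibly randomized rule that maps $N$ independent observations of $(\kappa_0,\kappa_1,f,\phi)$ to a design in $\Uad$. We define
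\[
 \mathfrak M_N=\inf_{\hat u_N}\,\sup\ \E[F(\hat u_N)-\vartheta^*],
\]
where the supremum is over all distributions of the data that satisfy Assumption~\ref{ass} with the given $d$, $K$, $\sigma$, and $V$.

\begin{theorem}\label{thm:lower}
There are $c,V_0>0$, depending only on $d$ and $K$, such that for $\sigma\in(0,1]$, $V\ge V_0$, and $N\in\mathbb N$,
\[
 \mathfrak M_N\ge cN^{-\min\{1/2,\,1/K\}}.
\]
The bound $cN^{-1/K}$ holds even if the supremum is restricted to compliance problems, that is, to $\phi(x,y,\xi)=f(x,\xi)y$. For each $N$, one such problem satisfies $\vartheta^*-\hat\vartheta_N^*\ge cN^{-1/K}$ for every sample.
\end{theorem}

We can select an $N^{-1}$-optimal SAA design measurably from a countable dense subset of $\Uad$. The two theorems and Lemma~\ref{lem:meyers} thus yield our main conclusion.

\begin{corollary}\label{cor:main}
Fix $\sigma\in(0,1]$ and $V\ge V_0$. If $d=2$, then
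$\mathfrak M_N=N^{-\min\{1/2,\,1/K\}+o(1)}$,
and the SAA method attains this rate. If $d\ge3$, then
\[
 cN^{-\min\{1/2,\,1/K\}}\le\mathfrak M_N\le N^{-\min\{1/2,\,c_d/K\}+o(1)},
\]
and $\mathfrak M_N=N^{-1/2+o(1)}$ for $K\le K_d$.
\end{corollary}

Theorem~\ref{thm:lower} is proved in Section~\ref{sec:defect}. The rest of this section establishes Theorem~\ref{thm:upper}. We fix an admissible $p\in(2,4]$ with
\[
 \gamma<\beta:=1-2/p,\qquad\text{and put}\qquad L=\log(16NV).
\]
Constants $C$ and $C_0$ depend only on $d$, $K$, $\sigma$, $\gamma$, and $p$. In Sections~\ref{sec:cost} and~\ref{sec:inversion}, $h\le1/8$ is a dyadic number with $\log(1/h)\le C_0L$, and
\[
 w(x,z)=(h+|x-z|)^{-d}.
\]
Every $z'$ is at distance at least $|x-z|/2$ from $x$ or from $z$. Therefore
\begin{equation}\label{eq:w}
 \int_\T w(x,z)\,dz\le CL,\qquad
 \int_\T w(x,z')w(z',z)\,dz'\le CL\,w(x,z).
\end{equation}
In particular, a kernel bounded by $w$ has operator norm at most $CL$ on every $L^q$.

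\subsection{Representations of small cost}\label{sec:cost}

After symmetrization, we will have one design for each sign vector $\eps\in\{-1,1\}^N$. A \emph{family} is a collection $X=(X^{i,\eps})$ of measurable functions on a common set, indexed by $i\in\{1,\dots,N\}$ and $\eps\in\{-1,1\}^N$. Operations on families are performed separately for each $(i,\eps)$. We say that $X$ has \emph{cost} $H$ if, at each point of the common set, the tuple $(X^{i,\eps})_{i=1}^N$ takes at most $2^H$ values as $\eps$ varies.

Every family has cost $N$, and a family that does not depend on $\eps$ has cost zero. Costs add in the following sense. Evaluate finitely many families at points that do not depend on $(i,\eps)$, and combine the values by a formula that may depend on $i$ but not on $\eps$. Then the sum of the costs of these evaluations is a cost of the result.

A \emph{random field} is a family of functions of $(x,\zeta)$, where $x\in\T$ and $\zeta$ ranges over an auxiliary probability space. A \emph{random kernel} is a family of matrix-valued functions of $(x,z,\zeta)$. Expectation over all auxiliary variables is denoted by $\E_\zeta$. For random or deterministic fields, we write
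\[
 \|X\|_q=\max_{i,\eps}\Big(\E_\zeta\int_\T|X^{i,\eps}|^q\,dx\Big)^{1/q}.
\]
Given $H_*\ge1$, to be chosen later, we define for a family $G$ of vector fields
\begin{equation}\label{eq:norm}
 \|G\|_\cA=\inf\Big\{\sum_nH_n^\gamma\|X_n\|_p:\
 G=\sum_n\E_\zeta X_n,\ X_n\text{ has cost }H_n\ge H_*\Big\}.
\end{equation}
This norm is countably subadditive and dominates $\|G\|_p$. It is finite whenever $\|G\|_p$ is finite, because every family has cost $N$.

We partition $\T\times\T$ into \emph{boxes} $Q\times Q'$. Here $Q$ and $Q'$ are dyadic cubes of equal side $t\in[h,1/2]$ whose parents touch or coincide, and either $Q$ and $Q'$ have disjoint closures or $t=h$. For a random or deterministic kernel $S$, we put
\[
 \|S\|_*=\max_{i,\eps}\,\max_{Q\times Q'}\,
 |Q|\Big(\frac1{|Q|^2}\int_Q\int_{Q'}\E_\zeta|S^{i,\eps}|^p\,dz\,dx\Big)^{1/p}.
\]
If $|S|\le w$, then $\|S\|_*\le C$.

\begin{lemma}\label{lem:action}
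If $\tilde S$ is a bounded random kernel of cost $H_*$ and $S=\E_\zeta\tilde S$, then
$\|SG\|_\cA\le CL\|\tilde S\|_*\|G\|_\cA$, where $C$ does not depend on $H_*$.
\end{lemma}

\begin{proof}
Put $r=p/2\in(1,2]$, so that $\beta=1-1/r$. Let $Y$ be a real random variable. By the inequality of von Bahr and Esseen \cite{BE}, the mean of $n$ independent copies of $Y$ is within $\delta=4n^{-\beta}\|Y\|_{L^r}$ of $\E Y$ in $L^r$. The median $M$ of five independent such means satisfies $\mathbb P(|M-\E Y|>t\delta)\le10t^{-3r}$. Since $3r>p$, we get $\|M-\E Y\|_{L^p}\le C\delta$.

Now let $Y$ be a random field of cost $H\ge H_*$, and put
\[
 [Y]=\max_{i,\eps}\Big(\int_\T\big(\E_\zeta|Y^{i,\eps}|^r\big)^{p/r}dx\Big)^{1/p}.
\]
We form the medians coordinatewise with $n=2^\nu$, using the same copies of $\zeta$ for all $(i,\eps)$. This gives random fields $M_\nu$ of cost $5\cdot2^\nu H$ with $\|M_\nu-\E_\zeta Y\|_p\le C2^{-\nu\beta}[Y]$. The representation $\E_\zeta Y=\E_\zeta M_0+\sum_{\nu\ge1}\E_\zeta(M_\nu-M_{\nu-1})$ and $\gamma<\beta$ yield
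\begin{equation}\label{eq:median}
 \|\E_\zeta Y\|_\cA\le C\sum_{\nu\ge0}(2^\nu H)^\gamma2^{-\nu\beta}[Y]\le CH^\gamma[Y].
\end{equation}

We divide the boxes into at most $CL$ layers. Within a layer, the side is fixed and $Q'$ is a fixed translate of $Q$. Let $S_0$ be the restriction of $S$ to one layer, and let $X$ be a random field of cost $H\ge H_*$. If $x\in Q$ and $Q\times Q'$ belongs to the layer, we set
\[
 Y(x)=|Q|\,\tilde S(x,z,\zeta)X(z,\zeta'),
\]
where $z$ is uniform on $Q'$ and $z,\zeta,\zeta'$ are independent. Otherwise we set $Y(x)=0$. Then $Y$ has cost $2H$ and $\E_\zeta Y=S_0\E_\zeta X$. We apply H\"older's inequality in the auxiliary variables and integrate over $Q$. For each $(i,\eps)$, this gives
\[
 \int_Q(\E_\zeta|Y|^r)^{p/r}dx\le\|\tilde S\|_*^p\int_{Q'}\E_\zeta|X|^p\,dz.
\]
Summing over the layer, we obtain $[Y]\le\|\tilde S\|_*\|X\|_p$. It remains to apply \eqref{eq:median} and to sum over the layers and over the terms in \eqref{eq:norm}.
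\end{proof}

\begin{lemma}\label{lem:paths}
Let $T_1,\dots,T_m$ be families of kernels of cost $H_0$ with $|T_\nu|\le C_0w$. Let $S$ be a linear combination of products of between $1$ and $k$ of these operators, with coefficients whose absolute values sum to at most $\Lambda$. For each $n\in\mathbb N$, there is a bounded random kernel $\tilde S$ of cost $nkH_0$ such that
\[
 \E_\zeta\tilde S=S,\qquad \|\tilde S\|_*\le\|S\|_*+\Lambda(CL)^kn^{-1/2}.
\]
\end{lemma}

\begin{proof}
Consider $T_{\nu_1}\cdots T_{\nu_a}$ at $(x,z)=(z_0,z_a)$. Draw $(z_1,\dots,z_{a-1})$ with density $W^{-1}\prod_jw(z_{j-1},z_j)$, where $W$ is the normalizing constant. By \eqref{eq:w}, $W\le(CL)^{a-1}w(x,z)$. The ordered product $W\prod_j(T_{\nu_j}/w)(z_{j-1},z_j)$ is an unbiased estimator of the kernel and has cost $aH_0$.

We also draw the product at random, with probability proportional to the absolute value of its coefficient. This gives an unbiased estimator of $S$ that has cost $kH_0$ and is bounded by $\Lambda(CL)^kw$. Let $\tilde S$ be the mean of $n$ independent copies. Hoeffding's inequality yields $(\E_\zeta|\tilde S-S|^p)^{1/p}\le\Lambda(CL)^kn^{-1/2}w$ pointwise.
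\end{proof}

\subsection{Inversion of integral operators}\label{sec:inversion}

The next lemma converts operator bounds for an inverse into bounds for its kernel. It holds for complex matrix-valued kernels of any fixed size.

\begin{lemma}\label{lem:kernel}
Let $|A|\le C_0w$. Suppose that $S=(I-A)^{-1}$ exists on $L^q$ with norm at most $C_0L$ for all $q\in[p',p]$. Then $S-I$ has a bounded kernel and $\|S-I\|_*\le L^C$.
\end{lemma}

\begin{proof}
The rows and columns of $A$ have $L^2$-norm at most $Ch^{-d/2}$. Hence the kernel of $S-I=A+ASA$ is bounded by $CLh^{-d}$. This settles the boxes of side $h$.

For any other box, we rescale the torus so that $Q$ and $Q'$ have side one. This preserves operator norms on $L^q$ and the bound $|A(x,z)|\le C_0|x-z|^{-d}$. We must bound the kernel of $S-I$ in $L^p(Q\times Q')$. Let $\chi(x)=(1-\operatorname{dist}(x,Q))_+$, let $\Omega$ be its support, and write $\partial X=\chi X-X\chi$. Put $n=3d^2$. The kernel of $\partial^nS$ is $(\chi(x)-\chi(z))^n(S-I)(x,z)$, and it agrees with that of $S-I$ on $Q\times Q'$.

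Since $\partial S=S(\partial A)S$, the Leibniz rule expresses $\partial^nS$ as a sum of at most $C$ products
\begin{equation}\label{eq:product}
 SB_1SB_2\cdots B_aS,\qquad B_j=\partial^{n_j}A,\quad n_j\ge1,\quad n_1+\dots+n_a=n.
\end{equation}
Every factor has norm at most $CL$ on $L^q$ for $q\in[p',p]$, and
\begin{equation}\label{eq:commutator}
 |B_j(x,z)|\le C\big(1_\Omega(x)+1_\Omega(z)\big)\min\{|x-z|^{n_j-d},|x-z|^{-d}\}.
\end{equation}
We bound the kernel of \eqref{eq:product} in $L^p(dx\,dz)$ by $L^C$.

Suppose first that some $n_j\ge d$. By \eqref{eq:commutator}, the kernel of $B_j$ has $L^p$-norm at most $C$. The factors to its left act on the first variable, and the transposes of the factors to its right act on the second. All of these operators are bounded on $L^p$, so the claim follows.

Otherwise $a\ge3d$. The function $c(x)=\min\{|x|^{1-d},|x|^{-d}\}$ is bounded in $L^s$, uniformly in the size of the torus, for $1<s<d/(d-1)$. By \eqref{eq:commutator} and Young's inequality, $B_j$ maps $L^{q_1}$ to $L^{q_2}$ with norm at most $C$ if $1/q_1-1/q_2=(1/2-1/p)/d$. Write \eqref{eq:product} as $X_1X_2X_3$, where $X_1$ contains the first $d$ and $X_3$ the last $d$ of the $B_j$. Then
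\[
 \|X_1\|_{L^2\to L^p}+\|X_3\|_{L^{p'}\to L^2}\le L^C.
\]
The trace of $(B_j^*B_j)^d$ is a cyclic integral of $2d$ kernels. By \eqref{eq:commutator} and Young's inequality, it is at most
\[
 C|\Omega|\,c^{*2d}(0)\le C\|c\|_{L^{2d/(2d-1)}}^{2d}\le C.
\]
Thus each $B_j$ has Schatten $2d$-norm at most $C$. Since $X_2$ contains at least $d$ such factors, H\"older's inequality for Schatten norms bounds its Hilbert--Schmidt norm by $L^C$. We apply $X_1$ to the first variable of the kernel of $X_2$, use Minkowski's inequality $\|\cdot\|_{L^p_xL^2_z}\le\|\cdot\|_{L^2_zL^p_x}$, and apply the transpose of $X_3$ to the second variable. This proves the claim.
\end{proof}

We now come to the central estimate. Let $\mathcal O\subset\{\lambda\in\mathbb C:|\lambda|<2\}$ be a convex, open neighborhood of $[0,1]$ that is symmetric about the real axis. In our application, it depends only on $d$, $K$, and $p$.

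\begin{proposition}\label{prop:inverse}
Let $T_1,\dots,T_m$, with $m\le C_0L$, be families of real kernels of cost $H_0=L^{C_0}$ with $|T_\nu|\le C_0w$. Put $A_\lambda=\sum_{\nu=1}^m\lambda^\nu T_\nu$. Suppose that for all $(i,\eps)$, $\lambda\in\mathcal O$, and $q\in[p',p]$,
\[
 |A_\lambda|\le C_0w,\qquad\|(I-A_\lambda)^{-1}\|_{L^q\to L^q}\le C_0.
\]
Then $H_*$ can be chosen so that every family $g$ of cost zero satisfies
\[
 \|(I-A_1)^{-1}g\|_\cA\le\exp\big(C(\log L)^2\big)\|g\|_p.
\]
\end{proposition}

\begin{proof}
We construct an approximate inverse from products of length $O(\log L)$. Put $S_\lambda=(I-A_\lambda)^{-1}$ and
\[
 \Psi(\lambda)=S_\lambda(I-A_1)-I=(S_\lambda-I)-S_\lambda A_1.
\]
We apply Lemma~\ref{lem:kernel} to
\[
 \begin{pmatrix}I-A_\lambda&-A_1\\0&I\end{pmatrix}^{-1}
 =\begin{pmatrix}S_\lambda&S_\lambda A_1\\0&I\end{pmatrix}
\]
and obtain $\|\Psi(\lambda)\|_*\le L^C$ on $\mathcal O$. The identity $\Psi(\lambda)=(I+A_\lambda S_\lambda)(A_\lambda-A_1)$ shows that $\Psi$ is holomorphic with values in the bounded kernels, and that $\Psi(1)=0$.

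Near zero, $S_\lambda=\sum_{j\ge0}\lambda^jS^{(j)}$. Here $S^{(0)}=I$, and $S^{(j)}$ is the sum of the at most $2^j$ products $T_{\nu_1}\cdots T_{\nu_a}$ with $\nu_1+\dots+\nu_a=j$. Let $\tau$ map the unit disk conformally onto $\mathcal O$, with $\tau(0)=0$ and $\tau'(0)>0$. Its Taylor coefficients are real, and $\rho=\tau^{-1}(1)\in(0,1)$. For $k\in\mathbb N$, let $c_j$ be the value at $\rho$ of the Taylor polynomial of degree $k$ of the power $\tau^j$. Then $c_0=1$, and Cauchy's estimates give $|c_j|\le2^j/(1-\rho)$. Define
\[
 \cP=\sum_{j=0}^kc_jS^{(j)},\qquad \cE=I-\cP(I-A_1).
\]
The Taylor polynomial of degree $k$ of $\Psi\circ\tau$ has the value $-\cE$ at $\rho$, whereas $\Psi(\tau(\rho))=0$. Cauchy's estimates therefore yield
\[
 \|\cE\|_*\le L^C\rho^k.
\]

Since $c_0=1$, the operator $\cE$ is a linear combination of products of length between $1$ and $k+1$. The absolute values of the coefficients sum to at most $CL4^k$. Choose $H_*=n(k+1)H_0$. Lemmas~\ref{lem:action} and~\ref{lem:paths} give
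\[
 \|\cE G\|_\cA\le CL\big(L^C\rho^k+L^{Ck}n^{-1/2}\big)\|G\|_\cA.
\]
We first choose $k\le C\log L$ and then $n\le\exp(C(\log L)^2)$ so that the factor on the right-hand side is at most $1/2$. Then $H_*\le\exp(C(\log L)^2)$.

The family $Z=(I-A_1)^{-1}g$ satisfies $Z=\cP g+\cE Z$. Since $\|Z\|_\cA$ is finite, we get $\|Z\|_\cA\le2\|\cP g\|_\cA$. By Lemma~\ref{lem:action}, each $T_\nu$ has norm at most $CL$ with respect to $\|\cdot\|_\cA$. Hence $\|\cP g\|_\cA\le L^{Ck}H_*^\gamma\|g\|_p$, which proves the assertion.
\end{proof}

\subsection{Convergence rate of the SAA objective function}

Designs may oscillate on arbitrarily small scales. We show that these scales can be absorbed into kernels of small cost.

We first pass to the torus. In each coordinate, we extend $y$ and $f$ as odd functions and $u$ as an even function. We extend the materials by $\kappa_l(Rx)=R\kappa_l(x)R$ for each coordinate reflection $R$. Then \eqref{eq:state} holds on $\T$. With
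\[
 b=I-\kappa/K,\qquad g=-K^{-1}\nabla\Delta^{-1}f,\qquad\theta=1-K^{-2},
\]
we have $0\le b\le\theta I$, $\|g\|_{H^1}+\|g\|_{L^p}\le C$, and
\begin{equation}\label{eq:ls}
 (I-\Gamma b)\nabla y=g.
\end{equation}
For $\lambda\in[0,1]$, the matrix $K(I-\lambda b)$ lies in $\mathcal M_K$. Moreover, $(I-\lambda\Gamma b)^{-1}G=G+\nabla v$, where $\dv((I-\lambda b)\nabla v)=\dv(\lambda bG)$. Fix $\lambda_0\in(1,2)$ with $\lambda_0\theta<1$. By \eqref{eq:meyers} and a Neumann series, there is a neighborhood $\mathcal O\subset\{|\lambda|<\lambda_0\}$ as above such that
\begin{equation}\label{eq:resolvent}
 \|(I-\lambda\Gamma b)^{-1}\|_{L^q\to L^q}\le C
 \quad\text{for }\lambda\in\mathcal O,\ q\in[p',p].
\end{equation}
In particular, $\|\nabla y\|_{L^p}\le C$.

\begin{lemma}\label{lem:scales}
Let $h_1\le1/N$ be dyadic with $\log(1/h_1)\le CL$, and let $L$ exceed a sufficiently large constant. Suppose that $\kappa_0$ and $\kappa_1$ are constant on the dyadic cubes of side $h_1$. Fix $\xi^1,\dots,\xi^N\in\Xi$ and arbitrary designs $u^\eps\in U$, and put $y^{i,\eps}=y(u^\eps,\xi^i)$. Then there are $h$ and $T_1,\dots,T_m$ that satisfy the hypotheses of Proposition~\ref{prop:inverse} and
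\[
 \|y-\Delta^{-1}\dv(I-A_1)^{-1}g\|_2\le C/N.
\]
\end{lemma}

\begin{proof}
Let $m=\lceil C_1L\rceil$, where $C_1$ is fixed below, and let $h$ be the largest dyadic number not exceeding $h_1/(8m)$. Fix a smooth, radial probability density $\varphi$ supported in the unit ball. Let $\Phi$ be convolution with $\varphi_h=h^{-d}\varphi(\cdot/h)$, and put $\Gamma_0=\Gamma(I-\Phi^2)$.

The Fourier multiplier of $\Phi^2$ takes values in $[0,1]$, so $\|\Gamma_0\|_{L^2\to L^2}\le1$. The kernel of $\Gamma$ is the Hessian of the periodic Green function of the Laplacian. It follows that the kernel of $\Gamma\Phi$ is bounded by $Cw$. Since this Hessian is harmonic away from zero, the mean value property shows that $\Gamma_0$ enlarges supports by at most $2h$.

\emph{Elimination of the near interactions.} For $\nu\ge1$, define
\[
 T_\nu^0=\Gamma\Phi\,b(\Gamma_0b)^{\nu-1}\Phi,\qquad A_\lambda^0=\sum_{\nu\ge1}\lambda^\nu T_\nu^0.
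\]
The function $b(\Gamma_0b)^{\nu-1}\varphi_h(\cdot-z)$ is supported in the ball $B(z,2\nu h)$. Its $L^2$-norm is at most $C\theta^\nu h^{-d/2}$, so its $L^1$-norm is at most $C\nu^{d/2}\theta^\nu$. For $z'$ in this ball, $w(x,z')\le C\nu^dw(x,z)$. Thus
\begin{equation}\label{eq:T}
 |T_\nu^0|\le C\nu^{3d/2}\theta^\nu w,\qquad |A^0_\lambda|\le Cw\quad\text{for }|\lambda|\le\lambda_0.
\end{equation}
Put $B=\lambda\Gamma\Phi b$, $R_0=(I-\lambda\Gamma_0b)^{-1}$, and $R_1=(I-\lambda\Gamma b)^{-1}$, as operators on $L^2$. Then $A_\lambda^0=BR_0\Phi$ and $R_1-R_0=R_0\Phi BR_1=R_1\Phi BR_0$. Multiplying out gives
\begin{equation}\label{eq:woodbury}
 (I-A_\lambda^0)^{-1}=I+\lambda\Gamma\Phi b\,(I-\lambda\Gamma b)^{-1}\Phi.
\end{equation}
By \eqref{eq:resolvent} and density, this identity holds on $L^q$ for $q\in[p',p]$ and $\lambda\in\mathcal O$, and the inverse has norm at most $C$.

Equation \eqref{eq:ls} implies $\Phi\nabla y=\Phi g+\Gamma\Phi b(I-\Gamma b)^{-1}g$. Comparing with \eqref{eq:woodbury}, we obtain
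\begin{equation}\label{eq:smoothing}
 \|(I-A_1^0)^{-1}g-\Phi\nabla y\|_2\le C\|g-\Phi g\|_2\le Ch.
\end{equation}

\emph{Rounding of the kernels.} Fix $(x,z)$ and $\nu\le m$. The ball $B(z,2\nu h)$ lies in the $2^d$ dyadic cubes of side $h_1$ that share a vertex nearest to $z$. We have $b=(1-u^\eps)b_0+u^\eps b_1$, where $b_l=I-\kappa_l/K$. Hence $T_\nu^0(x,z)/w(x,z)$ is a matrix polynomial of degree at most $m$ in the entries of $b_0$ and $b_1$ on these cubes. The number of variables depends only on $d$. The polynomial depends on $\eps$ but not on $i$, and its argument depends on $i$ but not on $\eps$.

The proof of \eqref{eq:T} shows that this polynomial is bounded by $C$ on the set of all arguments with $0\le b_0,b_1\le\theta I$. In the supremum norm over that set, it therefore lies in a ball of radius $C$ in a space of dimension at most $(m+1)^C$. Fix an $\eta$-net of this ball with $\eta=2^{-m-2}e^{-2L}$. By the volume bound, the binary logarithm of its cardinality can be taken to be at most $L^C$. We replace the polynomial by the first net element within distance $\eta$. This defines measurable families of kernels $T_\nu$ of cost $L^C$ with $|T_\nu-T_\nu^0|\le\eta w$.

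By \eqref{eq:T}, we can fix $C_1$ so that $|A_\lambda-A^0_\lambda|\le e^{-2L}w$ for $|\lambda|\le\lambda_0$. This difference has operator norm at most $CLe^{-2L}$ on every $L^q$. For large $L$, the hypotheses of Proposition~\ref{prop:inverse} follow by a Neumann series. Replacing $A^0_1$ by $A_1$ in \eqref{eq:smoothing} adds an error of at most $C/N$. Finally, $y$ has mean zero on $\T$, so $\Delta^{-1}\dv\Phi\nabla y=\Phi y$, and $\|y-\Phi y\|_2\le Ch\le C/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
It suffices to prove
\begin{equation}\label{eq:goal}
 \E[\Delta_N]\le\exp\big(C(\log L)^2\big)N^{-\gamma}.
\end{equation}
Indeed, $\log L\le\log\log(16N)+\log\log(16V)$, so \eqref{eq:goal} with a slightly larger $\gamma$ implies \eqref{eq:upper}. Since $J$ is bounded, we may assume that $L$ is large.

\emph{Piecewise constant materials.} Let $h_1$ be the largest dyadic number not exceeding $(NV)^{-2/(\sigma\beta)}$. Let $\bar\kappa$ and $\bar y$ be the coefficient and the state obtained by replacing $\kappa_l$ with $\Pi_{h_1}\kappa_l$, without changing the design. The energy estimate, H\"older's inequality, and $\|\nabla y\|_{L^p}\le C$ give, for all $u\in U$,
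\[
 \|y-\bar y\|_{L^2}\le C\|(\kappa-\bar\kappa)\nabla y\|_{L^2}
 \le C\sum_{l=0}^1\|\kappa_l-\Pi_{h_1}\kappa_l\|_{L^1}^{\beta/2}.
\]
By Assumption~\ref{ass}(c) and Jensen's inequality, the right-hand side has expectation at most $C/N$. We may thus assume that the materials are constant on the dyadic cubes of side $h_1$.

\emph{Symmetrization.} Let $\eps$ be uniform on $\{-1,1\}^N$. We have $\E[\Delta_N]\le2\E\sup_u|N^{-1}\sum_i\eps_iJ(u,\xi^i)|$; see \cite{LT}. It is therefore enough to bound
\begin{equation}\label{eq:rad}
 \E_\eps\Big|\frac1N\sum_{i=1}^N\eps_iJ(u^\eps,\xi^i)\Big|
\end{equation}
for fixed $\xi^1,\dots,\xi^N$ and arbitrary designs $u^\eps$.

\emph{Approximation of the states.} The family $g$ has cost zero. Lemma~\ref{lem:scales} and Proposition~\ref{prop:inverse} provide $Z$ with
\[
 \|y-\Delta^{-1}\dv Z\|_2\le C/N,\qquad\|Z\|_\cA\le\Lambda:=\exp\big(C(\log L)^2\big).
\]
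The operator $\Delta^{-1}\dv$ is convolution with a fixed integrable kernel. We sample the convolution variable with density proportional to the modulus of this kernel. Then \eqref{eq:norm} gives $\Delta^{-1}\dv Z=\sum_n\E_\zeta X_n$, where $X_n$ has cost $H_n\ge1$ and $\sum_nH_n^\gamma\|X_n\|_2\le C\Lambda$.

For each $\nu\ge0$, we merge the terms with $2^{\nu-1}<H_n\le2^\nu$. To do so, we draw one of them with probability proportional to $\|X_n\|_2$ and divide it by this probability. We obtain random fields $Y_\nu$ of cost $2^\nu$ with
\[
 \Delta^{-1}\dv Z=\sum_{\nu\ge0}\E_\zeta Y_\nu,\qquad\sum_{\nu\ge0}2^{\nu\gamma}\|Y_\nu\|_2\le C\Lambda.
\]
For $\mu\ge0$, let $y_\mu$ be the sum over $\nu\le\mu$ of the means of $2^{\mu-\nu}$ independent copies of $Y_\nu$. Then $y_\mu$ has cost $(\mu+1)2^\mu$. Since $\gamma<1/2$,
\begin{equation}\label{eq:levels}
 \|y_\mu-\Delta^{-1}\dv Z\|_2
 \le\sum_{\nu\le\mu}2^{-(\mu-\nu)/2}\|Y_\nu\|_2+\sum_{\nu>\mu}\|Y_\nu\|_2
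 \le C\Lambda2^{-\mu\gamma}.
\end{equation}

\emph{Chaining.} Suppose that $v^\eps\in\R^N$ takes at most $2^H$ values, where $H\ge1$. Then
\begin{equation}\label{eq:finite}
 \E_\eps\Big|\frac1N\sum_i\eps_iv_i^\eps\Big|
 \le C\sqrt{\frac HN}\,\Big(\E_\eps\frac1N\sum_i|v_i^\eps|^2\Big)^{1/2}.
\end{equation}
This follows from the Cauchy--Schwarz inequality, because the maximum of $|\eps\cdot e|^2$ over $2^H$ unit vectors $e$ has expectation at most $CH$.

Put $y_{-1}=0$, $\phi_\mu^{i,\eps}(x,\zeta)=\phi(x,y_\mu^{i,\eps}(x,\zeta),\xi^i)$ for $x\in D$, and $\mu_N=\lceil\log_2N\rceil$. The family $\phi_\mu-\phi_{\mu-1}$ has cost $2(\mu+1)2^\mu$. By \eqref{eq:levels}, its norm $\|\cdot\|_2$ is at most $C\Lambda2^{-\mu\gamma}$. We apply \eqref{eq:finite} at each $(x,\zeta)$ to $\phi_{-1}$ and to these increments, and then integrate. It follows that \eqref{eq:rad} is at most
\[
 \frac C{\sqrt N}+C\Lambda\sum_{\mu=0}^{\mu_N}2^{-\mu\gamma}\sqrt{\frac{(\mu+1)2^\mu}N}
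 +C\|y-y_{\mu_N}\|_2\le C\Lambda\sqrt L\,N^{-\gamma}.
\]
This proves \eqref{eq:goal}. The statement for $d=2$ follows from Lemma~\ref{lem:meyers}.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Costs, designs, and media}

The compliance $\int_Dfy\,dx$ satisfies Assumption~\ref{ass}(b). Since $|f|\le1$, Stampacchia's estimate bounds the states in $L^\infty(D)$. Hence tracking costs with uniformly bounded targets are covered too, after scaling $\phi$ and modifying it outside the range of the states.

The supremum defining $\Delta_N$ runs over all of $U$. Theorem~\ref{thm:upper} thus applies with the same constant to binary designs, to filtered or penalized densities, and to designs that are piecewise constant on any mesh.

By Poincar\'e's inequality on cubes, Assumption~\ref{ass}(c) holds with $\sigma=1$ if the materials have finite expected total variation. Examples are random inclusions and polycrystals with finite expected interface area. If the materials are constant on the cells of a uniform grid of width $h_0$, then $V\le C/h_0$ for any joint distribution of the cell values. The factor in \eqref{eq:upper} then grows more slowly than every power of the number of cells.

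\subsection{Reinforcement against a randomly located defect}\label{sec:defect}

In the following example, the medium concentrates energy on a small defect, and the designer can afford to reinforce half of its possible locations.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Positive constants $c$ depend only on $d$ and $K$. Write $x=(x',x'')\in\R^2\times\R^{d-2}$. For even $k$, we divide $[1/2,1/2+1/32)^2$ into $k^2=2n$ squares of side $\rho=1/(32k)$. We write these squares as $z_a+[\rho,2\rho)\times[0,\rho)$. Let $Q_a$ be the product of the $a$th square with $[1/4,3/4]^{d-2}$, and let $m_a(u)$ be the mean of $u$ over $Q_a$. Since $n|Q_a|=2^{-d-9}$, the characteristic function of any union of at most $n$ of these sets is feasible, and
\begin{equation}\label{eq:budget}
 \sum_am_a(u)\le n\quad\text{for all }u\in\Uad.
\end{equation}

Let $(r,\omega)$ be polar coordinates of $x'-z_a$, with unit vectors $e_r$ and $e_\omega$. Let $\kappa_1^a$ have eigenvalue $K$ in the direction $e_r$, eigenvalue $1/K$ in the direction $e_\omega$, and eigenvalue $1$ in the $x''$-directions. Set $\kappa_0^a=K^{-1}I$ on $Q_a$ and $\kappa_0^a=\kappa_1^a$ elsewhere. Since $1/r$ is integrable, the total variations of these fields are bounded independently of $a$ and $k$. Thus Assumption~\ref{ass}(c) holds for $V\ge V_0(d,K)$.

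Fix a smooth function $\chi$ with $\chi(r)=1$ for $r\le1/8$ and $\chi(r)=0$ for $r\ge1/4$. Fix $\tilde\chi\in C_c^\infty((0,1)^{d-2})$ equal to one on $[1/4,3/4]^{d-2}$; it is omitted if $d=2$. Define
\[
 y_a=c\,\chi(r)\tilde\chi(x'')\,r^{1/K}\cos\omega,\qquad f_a=-\dv(\kappa_1^a\nabla y_a).
\]
The function $v=r^{1/K}\cos\omega$ is locally in $H^1$ and solves $Kr^{-1}(rv_r)_r+K^{-1}r^{-2}v_{\omega\omega}=0$. It is a weak solution across $r=0$, because $r|\nabla v|\to0$. Hence $f_a$ is bounded, and we choose $c$ so that $|f_a|\le1$. By translation invariance, $J_*=\int_Df_ay_a\,dx$ does not depend on $a$.

Let $J_a(u)$ be the compliance for the data $(\kappa_0^a,\kappa_1^a,f_a)$. It is the maximum of $2\int f_av-\int\kappa\nabla v\cdot\nabla v$ over $v\in H_0^1(D)$. On $Q_a$, we have $r\le\sqrt5\rho$, $\cos^2\omega\ge1/2$, and $\kappa_1^a-\kappa_0^a\ge(K-K^{-1})e_r\otimes e_r$. Choosing $v=y_a$, we obtain
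\begin{equation}\label{eq:gain}
 J_a(u)\ge J_*+\delta\,(1-m_a(u)),\qquad\delta=c\rho^{2/K}.
\end{equation}
Moreover, $J_a(u)=J_*$ if $u=1$ on $Q_a$. Let $k$ be the smallest even integer with $n\ge4N$. Then $\delta\ge cN^{-1/K}$.

\emph{The SAA optimal value.} Let $\xi$ be uniform on all $2n$ indices. By \eqref{eq:budget} and \eqref{eq:gain}, $\vartheta^*\ge J_*+\delta/2$. Reinforcing the at most $N$ sampled sets is feasible, so $\hat\vartheta_N^*\le J_*$.

\emph{Arbitrary estimators.} We group the indices into pairs $(j,+)$ and $(j,-)$, where $1\le j\le n$. For $s\in\{+,-\}^n$, let $P_s$ be uniform on the indices $(j,s_j)$. Under $P_s$, we have $\vartheta^*=J_*$. Now draw $s$ uniformly. Given the sample, the signs of the unobserved pairs are still uniform, and at most $N$ pairs are observed. Thus \eqref{eq:budget} yields
\[
 \E\sum_{j=1}^nm_{(j,s_j)}(\hat u_N)\le N+\frac n2\le\frac{3n}4.
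\]
By \eqref{eq:gain}, $\E[F(\hat u_N)-\vartheta^*]\ge\delta/4$ under at least one $P_s$.

\emph{The bound $N^{-1/2}$.} Take $k=2$, so that $\delta$ is a constant, and fix $a$. Let $\phi=\xi f_ay$, where $\xi\in\{-1,1\}$ has mean $t$ or $-t$, and $t=1/(4\sqrt N)$. Then $F=\pm tJ_a$. The two optimality gaps of any feasible design sum to $t(\sup_{\Uad}J_a-\inf_{\Uad}J_a)\ge t\delta$. The two laws of the sample have Kullback--Leibler divergence at most $3Nt^2$, and hence total variation distance at most $1/2$. One of the two expected gaps is therefore at least $t\delta/4$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Control in the leading coefficient removes the compactness used in \cite{Milz}. Under Assumption~\ref{ass}, the SAA method nevertheless converges at an algebraic rate. In the plane, its exponent is optimal among all sample-based methods and is determined by the contrast alone.

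We mention four limitations. First, the upper bound loses a factor $N^{o(1)}$, so it does not decide whether the endpoint rate holds. Second, for $d\ge3$ we determine the exponent only up to a factor depending on $d$, unless $K\le K_d$. Our bounds match whenever every $p\in(2,4]$ with $p<2K/(K-1)$ is admissible; see \cite{IS} for this question. Third, the materials in the lower bound are anisotropic, and the upper bound uses Assumption~\ref{ass}(c). We do not identify the exponent for isotropic materials or for materials without any spatial regularity. Fourth, we treat exact solutions of a scalar linear equation on a cube, with costs that depend on the state but not on its gradient. Elasticity, stress constraints, and discretized state equations require further arguments.

\end{document}
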